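# An integral test for the number of replicates in the weighted bootstrap of empirical and raking-ratio processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A bootstrap confidence band is recomputed at every sample size $n$ from $b_n$ replicates. How fast must $b_n$ grow for the band to miss the true distribution only finitely often? We answer this question for the sup-norm bands of the weighted bootstrap. We assume bounded, possibly data dependent weights, a fixed number of raking steps, a bounded class of functions with small uniform or bracketing entropy, and a nondegenerate limit.

Suppose that $b_n\ge2$ is nondecreasing, that the half-width is the largest bootstrap error, and that each observation keeps its weights. Then the necessary and sufficient condition is $\sum (\log b_n)/(nb_n)<\infty$. No other way of sharing weights between sample sizes does better, and redrawing them costs a factor $\log n$ in $b_n$. For regular designs with vanishing levels we also find the limiting probability that the band never misses after a late starting time. These answers do not depend on the distribution, the class, the law of the weights or the auxiliary information. They involve a constant $\kappa_1\in(1,2]$, which also corrects the predicted asymptotics of the laggard exponent of independent Brownian motions.

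*Keywords:* weighted bootstrap, number of replicates, integral test, confidence sequences, empirical processes, raking-ratio process.

*MSC Classification:* 62G09, 62G15, 60F15, 60G70.

## Contents

1. Introduction
2. Main results
3. Gaussian results
4. Proofs

## 1 Introduction

### 1.1 The number of replicates

**Presentation.** Albertus and Berthet [3] study the weighted bootstrap of the empirical process, with or without raking, when the number $b_n$ of replicates grows with $n$. They approximate the empirical process and $b_n=o(n^{1/5})$ replicates by independent Gaussian processes. For a single replicate they also give an approximation that is simultaneous over sample sizes, in which each observation keeps its weight as the sample grows.

**Motivation.** Read together, these two results raise the opposite question: how *few* replicates are enough when the bootstrap is used along the whole sequence of samples? Take as half-width of a band the largest of $b_n$ bootstrap errors. At a given $n$ one expects a miss with probability about $1/(b_n+1)$. We ask when the band is right for all large $n$, and with what probability it is never wrong. We also ask whether the old weights should be kept or redrawn when a new observation arrives. No result at fixed $n$ can distinguish these two policies, since at fixed $n$ they have the same law.

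**Earlier work.** The number of replicates for one interval at one sample size was studied by Hall [17] and by Andrews and Buchinsky [6]. Keeping the weights is the principle of online resampling, see Oza and Russell [21]. Time-uniform bounds for empirical processes follow from martingale inequalities, as in Manole and Ramdas [19]. Asymptotic confidence sequences are developed by Waudby-Smith et al. [27] and, for distribution functions, in [7].

For deterministic boundaries, integral tests are due to Chung [13] and Adler and Brown [1] for empirical processes, and to Kuelbs [18] and Albin [4] for Gaussian processes in infinite dimension. The corresponding limit law for real partial sums is that of Darling and Erdős [14]. Our boundary is an order statistic of finitely many replicates, and its fluctuations affect the first order. To our knowledge this case has not been considered.

### 1.2 Overview

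**The answer.** With kept weights, $b_n\sim\log n\,(\log\log n)^c$ replicates are enough if and only if $c>2$. With redrawn weights the same is true of $b_n\sim(\log n)^2(\log\log n)^c$. More precisely, a band of small effective level $a$ starts new runs of misses at rate $\kappa\,a\log(1/a)$ per unit of $\log n$. We determine $a$ and $\kappa$ for both policies and for every order statistic.

**The method.** We reduce the problem to independent Ornstein–Uhlenbeck processes in a Banach space. The reduction is a conditional version of the finite net coupling used by Berthet and Mason [10]. Near their highest values, the norms of these processes form the particle system of Brown and Resnick [12]. The double sum method of Pickands [22], with hypercontractivity to bound the double sum, then gives the rate at which one process overtakes the others.

**Organization.** Section 1.3 defines the bands. Section 2 contains the results on the bootstrap, and Section 3 the Gaussian results behind them. The proofs are in Section 4.

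### 1.3 Weighted bootstrap bands

**Weights.** Let $\mathbf X=(X_i)_{i\ge1}$ be i.i.d. with law $P$ on $(\mathcal X,\mathcal A)$. As in [3], we fix conditional laws $P^{(Z|X=x)}$ such that, for some finite $M_Z$,
$$0\le Z\le M_Z,\qquad \mathbb E(Z|X=x)=\operatorname{Var}(Z|X=x)=1,\quad x\in\mathcal X.\tag{1.1}$$
A *weight array* is a family $(Z^n_{i,j})$ such that, for each fixed $n$ and given $\mathbf X$, the $Z^n_{i,j}$ with $i\le n$, $j\ge1$ are independent with laws $P^{(Z|X=X_i)}$. The weights are *kept* if $Z^n_{i,j}=Z_{i,j}$ does not depend on $n$. They are *redrawn* if the families indexed by different $n$ are independent given $\mathbf X$. Put
$$\mathbb P_n=\frac1n\sum_{i\le n}\delta_{X_i},\qquad \mathbb P^*_{n,j}=\frac{\sum_{i\le n}Z^n_{i,j}\delta_{X_i}}{\sum_{i\le n}Z^n_{i,j}}.$$

**Raking.** Fix $N\ge0$ and finite measurable partitions $\mathcal A^{(1)},\dots,\mathcal A^{(N)}$ whose cells have known positive probabilities. For probability measures $\nu$ and $Q$ write
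$$R_k^Q\nu(f)=\sum_{A\in\mathcal A^{(k)}}\frac{Q(A)}{\nu(A)}\,\nu(f1_A),\qquad R^Q=R^Q_N\circ\dots\circ R^Q_1 .$$
The raked empirical measure of [2] is $\mathbb P_n^{(N)}=R^P\mathbb P_n$. Its bootstrap version in [3] is $\mathbb P^{*(N)}_{n,j}=R^{\mathbb P_n}\mathbb P^*_{n,j}$. The case $N=0$ is the plain weighted bootstrap. Given a class $\mathcal F$ of functions, let
$$D_{n,0}=\sqrt n\,\|\mathbb P_n^{(N)}-P\|_{\mathcal F},\qquad D_{n,j}=\sqrt n\,\|\mathbb P_{n,j}^{*(N)}-\mathbb P_n\|_{\mathcal F},\quad j\ge1 .$$
We set $D_{n,j}=0$ if a denominator in its definition vanishes.

**Bands.** The band of parameters $(r,b)$ is centered at $\mathbb P_n^{(N)}$. Its half-width is $n^{-1/2}$ times the $r$-th largest of $D_{n,1},\dots,D_{n,b}$. It misses $P$ on the event
$$E_n(r,b)=\big\{\#\{1\le j\le b: D_{n,j}\ge D_{n,0}\}<r\big\}.$$
This event increases with $r$ and decreases with $b$. Given positive integers $r_n\le b_n$, we write $E_n=E_n(r_n,b_n)$.

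## 2 Main results

### 2.1 The class $\mathcal F$

The class $\mathcal F$ consists of uniformly bounded measurable functions, each a pointwise limit of a sequence from a fixed countable subclass. It satisfies one of the two entropy conditions of [3], stated in terms of covering and bracketing numbers for $0<\varepsilon\le1$.

**Hypothesis (VC).** *$\sup_QN(\mathcal F,\varepsilon,L_2(Q))\le c_0\varepsilon^{-\nu_0}$ for some $c_0,\nu_0>0$.*

**Hypothesis (BR).** *$\log N_{[\,]}(\mathcal F,\varepsilon,L_2(P))\le c_0\varepsilon^{-2\rho_0}$ for some $c_0>0$ and $0<\rho_0<1$.*

Let $\phi_kf=f-\mathbb E_P(f|\mathcal A^{(k)})$, $g_f=\phi_1\cdots\phi_N(f-Pf)$ and $\mathcal G=\{g_f:f\in\mathcal F\}$. We assume that $\sup_{g\in\mathcal G}Pg^2>0$, which means that the raked Brownian bridge of [2] does not vanish on $\mathcal F$.

These assumptions and (1.1) hold throughout Section 2. We write
$$\psi(a)=a\max(1,\log(1/a)),\qquad a>0.$$

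### 2.2 Integral tests

**Theorem 2.1.** *Let $r_n$ and $b_n$ be nondecreasing, with $r_{2n}=O(r_n)$.*

*(a) For kept weights, $\mathbb P(E_n\text{ infinitely often})$ is $0$ or $1$ according as*
$$\sum_n\frac1n\,\psi\Big(\frac{r_n}{b_n}\Big)\tag{2.1}$$
*converges or diverges.*

*(b) For redrawn weights, the same holds with the series*
$$\sum_n\frac1n\,\psi\Big(\frac{r_n+\log n}{b_n}\Big).\tag{2.2}$$

*(c) If (2.1) diverges, then $\mathbb P(E_n\text{ infinitely often})=1$ for every weight array.*

**Comments.** By (a) and (c), keeping the weights is optimal for eventual coverage. Redrawing is worse because the true error evolves on the time scale $\log n$. While it stays high, the redrawn bootstrap has $n^{1-o(1)}$ independent opportunities to produce an unusually narrow band. The difference between the two tests disappears once $r_n\ge\log n$.

### 2.3 Probability of uninterrupted coverage

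**The constant for kept weights.** Let $\beta$ be a real Brownian motion started at $0$, with unit variance and drift $-1/2$. Let $\mu$ be the $\sigma$-finite law of the path $x+\beta$ when $x$ is distributed according to $e^{-x}dx$ on $\mathbb R$. Consider a Poisson process of paths with intensity $r\mu$, independent of $\beta$. This system is stationary [12]. Let $M_r(s)$ be its $r$-th highest position at time $s$, and put
$$\Theta_r(T)=\mathbb E\sup_{0\le s\le T}e^{\beta(s)-M_r(s)}.$$

**Proposition 1.** *The limit $\kappa_r=\lim_{T\to\infty}2\Theta_r(T)/T$ exists. It satisfies $1<\kappa_r\le2$, and $\kappa_r\to1$ as $r\to\infty$.*

**The level for redrawn weights.** Let $J_r(x)=x-r-r\log(x/r)$, and let $x(r,t)$ be the solution $x\ge r$ of $J_r(x)=t$. Define the effective level $a_n$ and the rate $c_n$ as follows.

| Weights | $a_n$ | $c_n$ |
|---|---|---|
| kept | $r_n/b_n$ | $\kappa_{r_n}\psi(a_n)/n$ |
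| redrawn | $x(r_n,\log n)/b_n$ | $\psi(a_n)/n$ |

We now monitor the band from a starting time $m$ to a horizon $m'\in[m,\infty]$. The horizon and the sequences $r_n,b_n$ may depend on $m$. We require the regularity condition
$$\lim_{\tau\downarrow0}\ \limsup_{m\to\infty}\ \sup_{m\le n\le n'\le\min(e^\tau n,m')}\Big(\Big|\log\frac{r_{n'}}{r_n}\Big|+\Big|\log\frac{b_{n'}}{b_n}\Big|\Big)=0.\tag{2.3}$$

**Theorem 2.2.** *Let the weights be kept or redrawn. Assume (2.3) and $\sup_{m\le n\le m'}a_n\to0$ as $m\to\infty$. Then*
$$\mathbb P\Big(\bigcap_{m\le n\le m'}E_n^c\Big)-\exp\Big(-\sum_{m\le n\le m'}c_n\Big)\longrightarrow0 .$$

The rates $c_n$ involve nothing unknown. One can therefore prescribe the coverage over an infinite horizon.

**Corollary 1.** *Let $0<\alpha<1$, $\lambda=-\log(1-\alpha)$ and $s_n=(\log n)^2/(\lambda\log m)$. As $m\to\infty$, the probability that the band contains $P$ for all $n\ge m$ converges to:*

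- *$(1-\alpha)^{\kappa_r}$ for kept weights with $r_n=r$ fixed and $b_n=\lceil rs_n\log s_n\rceil$;*
- *$1-\alpha$ for the same design with $r=r(m)\to\infty$;*
- *$1-\alpha$ for redrawn weights with $r_n=1$ and $b_n=\lceil s_n\log s_n\log n\rceil$.*

**Remark.** The limits are distribution free, but we claim neither uniformity in $(P,\mathcal F)$ nor a rate. In Corollary 1 the large parameter $\log(1/a_n)$ is of order $\log\log n$, so convergence should be expected to be slow. We have no closed form for $\kappa_r$.

## 3 Gaussian results

### 3.1 Overtaking a random envelope

Let $W$ be a nonzero centered Brownian motion in a separable Banach space $\mathbb B$, and let $Y_t=e^{-t/2}W(e^t)$ be the associated stationary Ornstein–Uhlenbeck process. Let $q$ be the norm of $\mathbb B$. We also allow the *scalar case*, in which $W$ is a standard real Brownian motion and $q(y)=y$.

Let $Y^0,Y^1,\dots$ be independent copies of $Y$, and let $q_t^{[r,b]}$ be the $r$-th largest of $q(Y^1_t),\dots,q(Y^b_t)$. Define $u_\ell$ by $\mathbb P(q(Y_0)>u_\ell)=e^{-\ell}$.

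**Theorem 3.1.** *Fix $\tau>0$. Let $\ell\to\infty$, and let $\eta\in\mathbb R$ satisfy $\eta\sqrt\ell\to0$. Then*
$$\mathbb P\big(\exists t\in[0,\tau]:q(Y^0_t)+\eta>u_\ell\big)\sim\tau\ell e^{-\ell}.\tag{3.1}$$
*If $r$ and $b$ vary in any way with $r/b=e^{-\ell}$, then*
$$\mathbb P\big(\exists t\in[0,\tau]:q(Y^0_t)+\eta>q_t^{[r,b]}\big)\sim\kappa_r\tau\ell e^{-\ell}.\tag{3.2}$$

Estimate (3.1) is of a classical type, see [22, 4], and serves here as a tool. The random envelope in (3.2) is what produces $\kappa_r$.

### 3.2 The laggard exponent

Consider $b+1$ independent real Brownian motions. The probability that a given one, not initially in the lead, has never led by time $t$ is of order $t^{-\gamma_{b+1}}$. By treating the leader as deterministic, ben-Avraham et al. [9] argued that $\gamma_{b+1}\sim(\log b)/b$. This gives the right order but not the right constant.

**Corollary 2.** *As $b\to\infty$ we have $\gamma_{b+1}\sim\kappa_1(\log b)/b$, where $1<\kappa_1\le2$.*

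## 4 Proofs

The letters $c,C$ denote positive constants that may change from line to line.

### 4.1 High excursions of one process

The Gaussian inequalities used below can be found in [11]. Write $q=\sup_{g\in\mathcal D}g$ for a countable set $\mathcal D$ of continuous linear forms. Put $\sigma^2=\sup_{g\in\mathcal D}\operatorname{Var}g(Y_0)$ and $H(u)=-\log\mathbb P(q(Y_0)>u)$.

Let $\Phi$ be the standard normal distribution function. By Ehrhard's inequality, $\chi(u)=\Phi^{-1}(\mathbb P(q(Y_0)\le u))$ is concave on $(0,\infty)$. The tail estimate $H(u)\sim u^2/(2\sigma^2)$ for Gaussian suprema gives $\chi(u)\sim u/\sigma$. Hence the right derivative $\chi'$ decreases to $1/\sigma$.

Since $H=-\log(1-\Phi(\chi))$, the function $H$ is continuous on $\mathbb R$, and strictly increasing and locally Lipschitz on $(0,\infty)$, with $H'(u)\sim u/\sigma^2$. Therefore $u_\ell\sim\sigma\sqrt{2\ell}$ and
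$$H(u_\ell+x\sigma^2/u_\ell)-\ell\to x\quad\text{locally uniformly in }x,\tag{4.1}$$
$$H(y)-H(y')\le C\sqrt\ell\,(y-y')+\omega(y-y'),\qquad y'\le y\le u_{3\ell}.\tag{4.2}$$
Here $\omega$ is the modulus of continuity of $H$ on $(-\infty,1]$. It is bounded and $\omega(0+)=0$.

Define
$$U(s)=H\big(q(Y_{s/2\ell})\big)-\ell,\qquad \mu_\ell=e^\ell\,\mathbb P(U\in\cdot).$$
The process $U$ is stationary, and $U(s)+\ell$ is standard exponential.

**Lemma 1.** *Fix $T$, and view $\mu_\ell$ and $\mu$ as measures on paths $w\in C[0,T]$.*

*(a) For large $\ell$ and $|x|\le\ell/2$, we have $\mu_\ell(\sup w>x)\le Ce^{-x}$ and $\mu_\ell(\inf w>x)\ge ce^{-x}$.*

*(b) For every $K$, the restriction of $\mu_\ell$ to $\{\sup w>-K\}$ converges weakly to the restriction of $\mu$, which is finite.*

*Proof.* Step 1 proves (a). Step 2 finds the limit of a minorant of $U$, and Step 3 shows that $U$ has the same limit.

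**Step 1.** Write
$$Y_t=e^{-t/2}\big(Y_0+W'(e^t-1)\big),\tag{4.3}$$
where $W'$ is a copy of $W$ independent of $Y_0$. Put $\Delta=\sqrt\ell\sup_{t\le T/2\ell}\|W'(e^t-1)\|$. By scaling and Fernique's theorem, each exponential moment of $\Delta$ is bounded in $\ell\geq1$.

If $\sup U>x$, then $q(Y_0)>u_{\ell+x}-\Delta/\sqrt\ell$. By (4.2) this gives $U(0)\ge x-C\Delta-C$. Conditioning on $\Delta$, we get for every $y\in[-\infty,\infty)$
$$\mu_\ell\big(\sup w>x,\ w(0)\le x-y\big)\le e^{-x}\,\mathbb E\big[e^{C\Delta+C};\,C\Delta+C\ge y\big].\tag{4.4}$$
The choice $y=-\infty$ gives the first bound in (a).

Next choose a constant $C_1$ with $\mathbb P(\Delta\le C_1)\ge1/2$. We have $\inf U>x$ as soon as $\Delta\le C_1$ and
$$q(Y_0)>e^{T/4\ell}u_{\ell+x}+C_1/\sqrt\ell=u_{\ell+x}+O(\ell^{-1/2}).$$
Independence and (4.2) give the second bound.

**Step 2.** Choose $\hat g\in\mathcal D$, measurably in $Y_0$, with $\hat g(Y_0)\ge q(Y_0)-1/\ell$. Put
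$$\tilde U(s)=H\big(\hat g(Y_{s/2\ell})\big)-\ell\le U(s).$$
Fix $K'$ and work under $\mathbb P'=\mathbb P(\cdot\,|\,U(0)>-K')$. Then $U(0)+K'$ is standard exponential, and $q(Y_0)=u_\ell+O_{\mathbb P'}(1/u_\ell)$.

Let $0<\sigma_1<\sigma$. The supremum of $g(Y_0)$ over the forms of variance at most $\sigma_1^2$ exceeds $u_\ell-1$ with $\mathbb P$-probability at most
$$\exp\big(-(1+o(1))\ell\sigma^2/\sigma_1^2\big)=o(e^{-\ell}).$$
So the variance $\hat\sigma^2$ of the selected form tends to $\sigma^2$ in $\mathbb P'$-probability.

Given $Y_0$, the process $\hat g(W')$ is a real Brownian motion of variance $\hat\sigma^2$. By (4.3) and $u_\ell^2\sim2\ell\sigma^2$, the process
$$s\mapsto \frac{u_\ell}{\sigma^2}\big(\hat g(Y_{s/2\ell})-q(Y_0)\big)$$
converges in law to $\beta$ and is asymptotically independent of $U(0)$. By (4.1), the $\mathbb P'$-law of $\tilde U$ converges to the restriction of $e^{-K'}\mu$ to $\{w(0)>-K'\}$.

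**Step 3.** Fix $s$ and $x$. Letting $K'\to\infty$ in Step 2 gives
$$\liminf e^\ell\,\mathbb P(\tilde U(s)>x)\ge\mu(w(s)>x)=e^{-x}\,\mathbb Ee^{\beta(s)}=e^{-x}.$$
On the other hand $e^\ell\,\mathbb P(U(s)>x)=e^{-x}$ exactly. Hence $\mathbb P'(\tilde U(s)\le x<U(s))\to0$ for every $x$. Since $\tilde U(s)$ is tight, $U(s)-\tilde U(s)\to0$ in $\mathbb P'$-probability.

By (4.3), $u_\ell(Y_{s/2\ell}-Y_0)$ is the sum of a path with Lipschitz constant $O_{\mathbb P'}(1)$ and a process converging in law to a Brownian motion in $\mathbb B$. As $q$ is $1$-Lipschitz, (4.1) shows that $U$ is tight in $C[0,T]$ under $\mathbb P'$.

Thus $\mu_\ell\to\mu$ weakly on each set $\{w(0)>-K'\}$. Moreover $\mu(\sup w=-K)=0$ and $\mu(\sup w>-K)=e^K\,\mathbb Ee^{\sup\beta}<\infty$. By (4.4), the $\mu_\ell$-mass of $\{\sup w>-K,\ w(0)\le-K'\}$ is uniformly small for large $K'$. This proves (b). $\square$

### 4.2 Proof of Theorem 3.1

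By passing to subsequences, we may assume in (3.2) that $r$ is constant or tends to infinity. Let $U^j$, $j\ge1$, be the copies of $U$ built on $Y^j$. Let $M(s)$ be the $r$-th largest of $U^1(s),\dots,U^b(s)$. To treat (3.1), take $M\equiv0$ instead. Put
$$U^0(s)=H\big(q(Y^0_{s/2\ell})+\eta\big)-\ell .$$
By (4.2), the shift $\eta$ changes $\min(U^0,\ell)$ by at most a deterministic $o(1)$. So Lemma 1 also applies to $U^0$, with $|x|\le\ell/2-1$ in (a).

For an interval $I$ and an integer $K\ge1$, define
$$A(I)=\{\exists s\in I:U^0(s)>M(s)\},\qquad A_K(I)=\{\exists s\in I:U^0(s)>\max(M(s),-K)\}.$$
We must estimate $\mathbb P(A[0,2\ell\tau])$. Steps 1 and 2 deal with an interval of fixed integer length $T$, and Step 3 adds up such intervals.

**Step 1.** Suppose first that $r$ is constant. Since $b\,\mathbb P(U\in\cdot)=r\mu_\ell$, the number of paths $U^j$ with $\sup_{[0,T]}U^j>-K$ is asymptotically Poisson. Given this number, these paths are i.i.d. and their law converges by Lemma 1(b). The path $\max(M,-K)$ is a continuous function of them. It therefore converges in law to $\max(M_r,-K)$.

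Suppose next that $r\to\infty$. Given $\varepsilon>0$, choose $\delta>0$ so small that
$$\mu\Big(\sup_{[0,\delta]}w>\varepsilon\Big)<1<\mu\Big(\inf_{[0,\delta]}w>-\varepsilon\Big).$$
The numbers of paths $U^j$ in these two sets are binomial, with means equivalent to $r$ times these masses. By Chebyshev's inequality, $\sup_{[0,\delta]}|M|\le\varepsilon$ with probability tending to one. By stationarity, $M\to0$ uniformly on $[0,T]$ in probability.

Write $M_\circ=M_r$ in the first case, and $M_\circ=0$ in the second case and for (3.1). By independence and Lemma 1(b),
$$e^\ell\,\mathbb P(A_K[0,T])\to\Theta^K(T):=\mathbb E\sup_{s\le T}e^{\beta(s)-\max(M_\circ(s),-K)}.\tag{4.5}$$
Indeed, for a fixed path $v$, the set $\{\sup(w-v)>0\}$ has $\mu$-mass $\mathbb Ee^{\sup(\beta-v)}$, and $\{\sup(w-v)=0\}$ is $\mu$-null.

**Step 2.** If $\inf_{[0,1]}M<-k$, then fewer than $r$ of the $U^j$ stay above $-k$ on $[0,1]$. For $k\le\ell/3$, the number that do is binomial with mean at least $cre^k$, by Lemma 1(a). For $k$ larger than a constant, Chernoff's bound gives
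$$\mathbb P\Big(\inf_{[0,1]}M<-k\Big)\le\exp(-ce^k).$$
On $A[0,1]\setminus A_K[0,1]$ we have $\inf M<-K$ and $\sup U^0>\inf M$. Splitting according to the integer part of $\inf M$, we get for large $K$
$$e^\ell\,\mathbb P\big(A[0,1]\setminus A_K[0,1]\big)\le C\sum_{k\ge K}e^k\exp(-ce^k)+e^\ell\exp(-ce^{\ell/3})=\varepsilon_K+o(1),$$
where $\varepsilon_K\to0$ as $K\to\infty$.

As $K\to\infty$, $\Theta^K(T)$ increases to $\Theta(T)=\mathbb E\sup_{s\le T}e^{\beta(s)-M_\circ(s)}$. Stationarity and (4.5) now give
$$\Theta(T)\le\Theta^K(T)+T\varepsilon_K<\infty,\qquad e^\ell\,\mathbb P(A[0,T])\to\Theta(T).\tag{4.6}$$
In particular the nondecreasing function $\Theta$ is subadditive on the integers, so $\kappa=\lim2\Theta(T)/T$ exists. For constant $r$ this is $\kappa_r$. When $M_\circ=0$ it is the Pickands constant of Brownian motion, which equals $1$, see [22].

Covering $[0,2\ell\tau]$ by intervals of length $T$ and letting $T\to\infty$, we obtain
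$$\limsup\frac{\mathbb P(A[0,2\ell\tau])}{\tau\ell e^{-\ell}}\le\kappa .$$

**Step 3.** Let $G_k=\{\sup_{[k,k+1]}U^0>-K\}$. For large $\ell$ we have $\mathbb P(G_0)\le Ce^{K-\ell}\le e^{-\ell/2}$. Nelson's hypercontractive inequality states that
$$\mathbb Ef_1(Y_0)f_2(Y_t)\le\|f_1\|_{1+\rho}\|f_2\|_{1+\rho},\qquad\rho=e^{-t/2}.$$
Apply it to the conditional probabilities of $G_0$ given $Y^0_{1/2\ell}$ and of $G_k$ given $Y^0_{k/2\ell}$. By the Markov property, for $1\le k\le2\ell\tau$,
$$\mathbb P(G_0\cap G_k)\le\mathbb P(G_0)^{1+\tanh((k-1)/8\ell)}\le Ce^{K-\ell}e^{-c(k-1)} .$$

Now place in $[0,2\ell\tau]$ intervals $I_i$ of length $T$, separated by gaps of integer length $k_0$. Bonferroni's inequality for the events $A_K(I_i)$, together with (4.5) and (4.6), gives
$$\liminf\frac{\mathbb P(A[0,2\ell\tau])}{2\tau\ell e^{-\ell}}\ge\frac{\Theta(T)-T\varepsilon_K}{T+k_0}-Ce^K\sum_{k\ge k_0}e^{-ck}.$$
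The constants do not depend on $T$, $k_0$ or $K$. Let $T\to\infty$, then $k_0\to\infty$, then $K\to\infty$. The right side tends to $\kappa/2$.

This proves (3.1), and (3.2) for constant $r$. When $r\to\infty$ it proves (3.2) with the constant $1$. It remains to show that $\kappa_r\to1$. For each $r$, choose $b\ge re^r$ so large that the probability in (3.2) with $\eta=0$, divided by $\tau\ell e^{-\ell}$, is within $1/r$ of $\kappa_r$. This ratio tends to $1$ as $r\to\infty$, hence so does $\kappa_r$. $\square$

### 4.3 Proof of Proposition 1 and Corollary 2

We have just seen that $\kappa_r$ exists and tends to $1$. Step 1 proves the lower bound, Step 2 proves Corollary 2, and Step 3 proves the upper bound.

**Step 1.** At any fixed time the positions form a Poisson process of intensity $re^{-x}dx$. So $re^{-M_r(s)}$ has the Gamma$(r)$ law, and $\mathbb Ee^{-M_r(s)}=1$. Put
$$\delta_K=\mathbb E\big(e^{-K-M_r(1)}-e^{-M_r(0)}\big)^+ .$$
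With positive probability no path has $w(1)>0$, while at least $r$ paths have $w(0)>K+1$ and $w(1)\le0$. Hence $\delta_K>0$ for every $K$.

Let $\theta$ be the time at which $\beta$ is maximal on $[0,T]$, and let
$$G=\{\theta\le T-1,\ \beta(\theta+1)\ge\beta(\theta)-K\}.$$
Condition on $\beta$ and retain only the times $\theta$ and $\theta+1$ in the supremum. By stationarity of $M_r$,
$$\Theta_r(T)\ge\mathbb Ee^{\beta(\theta)}+\delta_K\,\mathbb E[e^{\beta(\theta)};G].$$
Since $\mathbb Ee^{\beta(k)}=1$ and $\beta$ has independent increments, splitting according to $\lfloor\theta\rfloor$ gives
$$\mathbb E[e^{\beta(\theta)};G^c]\le C+T\,\mathbb E\Big[\sup_{[0,2]}e^\beta;\ \sup_{[0,2]}\beta-\inf_{[0,2]}\beta>K\Big]\le C+\frac T4$$
for $K$ large. As $\mathbb Ee^{\beta(\theta)}\sim T/2$, we conclude that $\kappa_r\ge1+\delta_K/2>1$.

**Step 2.** Consider the scalar case, with $r$ fixed and $b\to\infty$. Let $y^{[r]}$ be the $r$-th largest of $y_1,\dots,y_b$, and let $\Omega=\{y\in\mathbb R^{b+1}:y_0<y^{[r]}\}$. Let $\gamma$ be the lowest Dirichlet eigenvalue of $-\frac12(\nabla^2-y\cdot\nabla)$ in $\Omega$. Thus
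$$\gamma=\min\frac{\mathbb E|\nabla\varphi|^2}{2\,\mathbb E\varphi^2},$$
over Sobolev functions vanishing outside $\Omega$, where the expectations are standard Gaussian.

We use an argument of Aldous and Brown [5]. By the Gaussian Poincaré inequality, a minimizer with $\mathbb E\varphi^2=1$ satisfies $(\mathbb E\varphi)^2\ge1-2\gamma$. The spectral expansion then shows that $(Y^0,\dots,Y^b)$ stays in $\Omega$ during $[0,\tau]$ with probability between $(1-2\gamma)e^{-\gamma\tau}$ and $e^{-\gamma\tau}$. By (3.2), used with $\eta=0$ and $\eta=1/\ell$,
$$1-e^{-\gamma\tau}\le(1+o(1))\,\kappa_r\tau\psi(r/b)\le(\tau+2)\gamma .$$
Since $\tau$ is arbitrary,
$$\gamma\sim\kappa_r\psi(r/b).\tag{4.7}$$

For $r=1$, the exponent $\gamma_{b+1}$ is half the degree of the positive homogeneous harmonic function on the cone $\Omega$ that vanishes on its boundary [8]. By Euler's identity, this function is a positive Dirichlet eigenfunction of the above operator with eigenvalue $\gamma_{b+1}$. So $\gamma_{b+1}=\gamma$, and (4.7) gives the equivalence in Corollary 2.

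**Step 3.** Take $\varphi=(1-e^{H(y_0)-H(y^{[r]})})^+$, where $H=-\log(1-\Phi)$. Then $\mathbb E\varphi^2\to1$. Since $H'$ is increasing,
$$\tfrac12|\nabla\varphi|^2\le H'(y^{[r]})^2\,e^{2H(y_0)-2H(y^{[r]})}\,1_\Omega .$$
Integrating out the exponential variable $H(y_0)$ gives
$$\tfrac12\mathbb E|\nabla\varphi|^2\le\mathbb E\big[H'(y^{[r]})^2V\big],\qquad V=e^{-H(y^{[r]})}.$$
The variable $V$ is the $r$-th smallest of $b$ uniform variables, so $\mathbb EV\le r/b$. For every $\varepsilon>0$ we have $H'^2\le(2+\varepsilon)H+C_\varepsilon$. Jensen's inequality gives $\mathbb E[V\log(1/V)]\le\psi(r/b)$. Hence $\gamma\le(2+o(1))\psi(r/b)$, and $\kappa_r\le2$ by (4.7). $\square$

### 4.4 Coupling of the replicates

Fix $\tau>0$, and for real $m$ let $I(m,\tau)=\{n\in\mathbb N:m\le n<e^\tau m\}$. A quantity is *negligible* if it is $O((\log m)^{-\theta})$ for every $\theta$. We call $n\in I(m,\tau)$ and $t\in[0,\tau]$ *close* if $|t-\log(n/m)|\le1/\log m$. For large $m$, each $t$ is close to at least $m/(2\log m)$ integers.

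Each $g_f$ differs from $f$ by an element of a fixed bounded set in a finite dimensional space of step functions. So $\mathcal G$ satisfies the same hypothesis as $\mathcal F$, with other constants. The Brownian motion $W$ indexed by $\mathcal G$, with covariance $\min(s,t)P(gg')$, lives in the separable Banach space of $L_2(P)$-uniformly continuous functions on $\mathcal G$. From now on $Y$ is built on this $W$, and $q=\|\cdot\|_{\mathcal G}$.

**Lemma 2.** *Let the weights be kept. There are $c>0$ and a negligible $\varepsilon_m$ with the following property, where $\eta_m=(\log m)^{-c}$. On an extension of the probability space there exist independent copies $Y^0,Y^1,\dots$ of $Y$ such that $(Y^j)_{j\ge1}$ is independent of $\mathbf X$ and, for each $j\ge0$,*
$$\mathbb P\big(|D_{n,j}-q(Y^j_t)|>\eta_m\text{ for some close }n,t\big)\le\varepsilon_m .\tag{4.8}$$

We call $j$ *bad* when the event in (4.8) occurs. We shall only need the proportion of bad indices to be small. This is why our results require no upper bound on $b_n$.

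*Proof.* Step 1 linearizes, Step 2 reduces to finite dimension, and Step 3 builds the coupling. For $g\in\mathcal G$ put
$$S_{n,0}(g)=\sum_{i\le n}g(X_i),\qquad S_{n,j}(g)=\sum_{i\le n}(Z_{i,j}-1)g(X_i).$$
We use the following local maximal inequality, valid for a bounded class satisfying (VC) or (BR) and an i.i.d. sample $(\xi_i)$:
$$\mathbb E\sup_{h:\,\|h\|_2<\delta}\Big|\sum_{i\le n}\big(h(\xi_i)-\mathbb Eh(\xi_i)\big)\Big|\le C\big(\sqrt n\,\delta^\zeta+\delta^{2\zeta-2}\big).\tag{4.9}$$
Here $\zeta=1-\rho_0$ under (BR), by [24, Lemma 3.4.2], and $\zeta=1/2$ under (VC), by [25, Theorem 2.1]. Both hypotheses are preserved by taking differences and by multiplying by a fixed bounded function. The concentration inequalities used below can be found in [16].

**Step 1.** Let $\mathcal F_1$ consist of the functions $f1_A$, where $f\in\mathcal F\cup\{1\}$ and $A$ is in the finite algebra generated by the partitions. By (4.9) and the bounded differences inequality, outside an event of negligible probability, both
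$$\frac1n\sum_{i\le n}h(X_i)\quad\text{and}\quad\frac1n\sum_{i\le n}Z_{i,j}h(X_i)$$
are within $m^{-1/3}$ of $Ph$, for all $h\in\mathcal F_1$ and $n\in I(m,\tau)$.

Suppose that $\nu$ and $Q$ are within $O(m^{-1/3})$ of $P$ on $\mathcal F_1$. Then so is $R^Q_k\nu$, and uniformly in $h\in\mathcal F_1$,
$$(R_k^Q\nu-Q)(h)=(\nu-Q)(h)-\sum_{A\in\mathcal A^{(k)}}\frac{\nu(h1_A)}{\nu(A)}(\nu-Q)(A)=(\nu-Q)(\phi_kh)+O(m^{-2/3}).$$
By linearity this extends to $h=\phi_{k+1}\cdots\phi_N(f-Pf)$. Iterating, as in [2, 3], gives
$$(R^Q\nu-Q)(f)=(\nu-Q)(g_f)+O(m^{-2/3}).$$
Since $Pg_f=0$, we also have $(\mathbb P^*_{n,j}-\mathbb P_n)(g_f)=S_{n,j}(g_f)/n+O(m^{-2/3})$. Thus, for each $j\ge0$ and outside an event of negligible probability,
$$\max_{n\in I(m,\tau)}\big|D_{n,j}-n^{-1/2}\|S_{n,j}\|_{\mathcal G}\big|\le Cm^{-1/6}.\tag{4.10}$$

**Step 2.** Let $\delta=(\log m)^{-1/2}$. Under either hypothesis, $\mathcal G$ has a $\delta$-net $\mathcal G_m\subset\mathcal G$ in $L_2(P)$ of cardinality $m^{o(1)}$. By (1.1), multiplication by $Z-1$ preserves $L_2$ distances.

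Apply (4.9), Talagrand's inequality and the maximal inequality for i.i.d. sums [20]. Except with probability $C\exp(-c\delta^{2\zeta-2})$, which is negligible,
$$\max_{n\in I(m,\tau)}\ \sup_{\|g-g'\|_2<\delta}m^{-1/2}|S_{n,j}(g)-S_{n,j}(g')|\le C\delta^\zeta .$$
The inequalities of Dudley, Borell and Lévy give the same bound with $W(n/m)$ in place of $m^{-1/2}S_{n,j}$.

Choose $O(m^{1/40})$ grid points $n_l\in I(m,\tau)$ so that every $n\in I(m,\tau)$ is within $m^{39/40}$ of one of them. By Hoeffding's inequality and a union bound, outside an event of negligible probability, replacing $n$ by its nearest grid point changes $m^{-1/2}S_{n,j}(g)$ by at most $m^{-1/100}$, for all $n$ and all $g\in\mathcal G_m$. The same holds for $W(n/m)(g)$.

It remains to couple the vectors
$$\Xi_j=\big(m^{-1/2}S_{n_l,j}(g)\big)_{l,\ g\in\mathcal G_m},$$
of dimension $d\le m^{1/20}$, with the corresponding coordinates of $W$. Let $\Sigma$ be the covariance matrix of the latter.

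**Step 3.** Yurinskii's inequality [23, Chapter 10, Theorem 10] couples a sum of independent centered vectors $\xi_i\in\mathbb R^d$ with a Gaussian vector of the same covariance. Their distance exceeds $3\epsilon$ with probability at most
$$Cv(1+|\log v|),\qquad v=d\epsilon^{-3}\sum_i\mathbb E|\xi_i|^3 .$$
Apply it with $\epsilon=m^{-1/20}$ to $\Xi_0$, and conditionally on $\mathbf X$ to $\Xi_j$ for $j\ge1$. The summands have norm at most $C\sqrt{d/m}$, so $v\le Cm^{-9/40}$.

The covariance of $\Xi_0$ is $\Sigma$. By (1.1), the conditional covariance $\hat\Sigma$ of $\Xi_j$ has entries
$$\frac1m\sum_{i\le\min(n_l,n_{l'})}(gg')(X_i).$$
By Hoeffding's inequality, all of them are within $m^{-1/3}$ of the entries of $\Sigma$, except for $\mathbf X$ in a set of negligible probability. Outside this set, a standard normal vector $\xi$ satisfies
$$\mathbb E\big|(\hat\Sigma^{1/2}-\Sigma^{1/2})\xi\big|^2\le d\,\|\hat\Sigma-\Sigma\|_{\rm op}\le d^2m^{-1/3}.$$
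So the law of $\Xi_0$, and outside this set the conditional law of $\Xi_j$, can be transported to $\mathcal N(0,\Sigma)$ at cost $O(m^{-1/20})$ for the distance $\min(1,|x-y|)$.

Optimal plans can be chosen measurably in $\mathbf X$, see [26, Corollary 5.22]. Draw Gaussian vectors from these plans, using independent randomizations for different $j$. Complete each vector, again independently, into a Brownian motion $W_j$. Given $\mathbf X$ the $W_j$ are independent, and for $j\ge1$ they have the law of $W$. Hence $(W_j)_{j\ge1}$ is i.i.d. and independent of $(\mathbf X,W_0)$.

By Markov's inequality and Step 2, outside an event of negligible probability,
$$\max_{n\in I(m,\tau)}\|m^{-1/2}S_{n,j}-W_j(n/m)\|_{\mathcal G}\le C\delta^\zeta .$$
Put $Y^j_t=e^{-t/2}W_j(e^t)$. By the inequalities of Lévy and Fernique, its increments on $[0,\tau]$ over time lags at most $1/\log m$ are bounded by $C(\log m)^{-1/4}$, except with the negligible probability $C\log m\,\exp(-c\sqrt{\log m})$. Together with (4.10), this proves (4.8) for any $c<\min(\zeta/2,1/4)$. $\square$

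### 4.5 Misses in one block

Let $\pi_n=\mathbb P(D_{n,1}\ge D_{n,0}\,|\,\mathbf X)$ be the exact bootstrap $p$-value. For every weight array,
$$\mathbb P(E_n(r,b)\,|\,\mathbf X)=\mathbb P(\mathrm{Bin}(b,\pi_n)<r\,|\,\mathbf X).\tag{4.11}$$
We consider three cases, in which the unions are over $n\in I(m,\tau)$.

| Case | Event $B$ | $a$ | $\kappa$ |
|---|---|---|---|
| kept | $\bigcup E_n(r,b)$ | $r/b$ | $\kappa_r$ |
| exact | $\bigcup\{\pi_n\le a\}$ | $a$ | $1$ |
| redrawn | $\bigcup E_n(r,b)$ | $x(r,\log m)/b$ | $1$ |

On $[r,\infty)$ the function $J_r(x)/x$ is increasing, and $(x-r)^2/(2x)\le J_r(x)\le x-r$. It follows that
$$r+t\le x(r,t)\le2(r+t).\tag{4.12}$$
Moreover $x(r,t)$ is nondecreasing in each variable and homogeneous of degree one. We shall also use that $\psi(a)\le\psi(\lambda a)\le\lambda\psi(a)$ for $\lambda\ge1$.

**Proposition 2.** *For all $\tau,\varepsilon>0$ there are $a_0>0$ and $m_0$ such that, in the three cases, for $a\le a_0$ and $m\ge m_0$,*
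$$|\mathbb P(B)-\kappa\tau\psi(a)|\le\varepsilon\psi(a)+(\log m)^{-2}.$$

*Proof.* It suffices to prove that $\mathbb P(B)\sim\kappa\tau\psi(a)$ whenever $m\to\infty$, $a\to0$ and $a\ge(\log m)^{-3}$. Indeed, if $a<(\log m)^{-3}$, enlarge $B$ by decreasing $b$, or by increasing $a$, until $a(\log m)^3\in[1,2]$. This shows that both $\mathbb P(B)$ and $\psi(a)$ are $o((\log m)^{-2})$.

In the remaining range, negligible quantities are $o(\psi(a))$ and $\eta_m\sqrt{\log(1/a)}\to0$. Steps 1 to 3 treat the three cases in order.

**Step 1.** Let $k=\lfloor r/\log m\rfloor$. By Markov's inequality, the probability that more than $k$ of the indices $1,\dots,b$ are bad is at most $\varepsilon_m(\log m)^4$. Suppose that this does not happen and that $0$ is not bad. Then
$$\exists t:\ q(Y^0_t)-2\eta_m>q_t^{[r-k,b]}\quad\Longrightarrow\quad B\quad\Longrightarrow\quad\exists t:\ q(Y^0_t)+2\eta_m>q_t^{[r+k,b]},$$
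where $t$ ranges over $[0,\tau]$. We have $\psi((r\pm k)/b)\sim\psi(a)$. We also have $\kappa_{r\pm k}\sim\kappa_r$, since $k=0$ unless $r\ge\log m$. The result follows from (3.2).

**Step 2.** Outside an event of negligible probability, $0$ is not bad and $\mathbb P(1\text{ is bad}\,|\,\mathbf X)\le(\log m)^{-4}$. Since $Y^1$ is independent of $\mathbf X$, we then have for all close $n,t$
$$e^{-H(q(Y^0_t)+2\eta_m)}-(\log m)^{-4}\le\pi_n\le e^{-H(q(Y^0_t)-2\eta_m)}+(\log m)^{-4}.$$
Let $L(a)=\#\{n\in I(m,\tau):\pi_n\le a\}$. As $(\log m)^{-4}=o(a)$, estimate (3.1) gives for every fixed $\lambda>0$
$$\mathbb P\big(L(\lambda a)\ge1\big)\sim\mathbb P\Big(L(\lambda a)\ge\frac m{2\log m}\Big)\sim\lambda\tau\psi(a).\tag{4.13}$$
The choice $\lambda=1$ settles the exact case.

**Step 3.** Write $x=x(r,\log m)=ab$, and first take $\lambda>1$. If $\pi_n>\lambda a$, then (4.11) and Chernoff's bound give
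$$\mathbb P(E_n(r,b)\,|\,\mathbf X)\le e^{-J_r(\lambda x)}\le m^{-\lambda}.$$
Therefore $\mathbb P(B)\le\mathbb P(L(\lambda a)\ge1)+Cm^{1-\lambda}$.

Now take $\lambda<1$. We claim that
$$\pi_n\le\lambda^2a\quad\Longrightarrow\quad\mathbb P(E_n(r,b)\,|\,\mathbf X)\ge m^{-\lambda-o(1)}.\tag{4.14}$$
Put $y=\lambda x$. If $y\le r$, the binomial mean is at most $\lambda r$, and Markov's inequality gives the lower bound $1-\lambda$. If $y>r$, then $(1-\lambda)^2x\le2J_r(x)$, so $r<y=O(\log m)$. Since $y/b\to0$, Stirling's formula gives
$$\mathbb P\big(\mathrm{Bin}(b,y/b)=r-1\big)\ge\frac{y^{r-1}}{(r-1)!}\Big(1-\frac rb\Big)^r\Big(1-\frac yb\Big)^b=e^{-J_r(y)+o(\log m)}.$$
As $J_r(y)\le\lambda\log m$ and $\pi_n\le y/b$, this proves (4.14).

Given $\mathbf X$ the events $E_n(r,b)$ are independent. So on $\{L(\lambda^2a)\ge m/(2\log m)\}$, at least one of them occurs with conditional probability $1-o(1)$. Apply (4.13) to both bounds and let $\lambda\to1$. $\square$

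### 4.6 Proof of Theorems 2.1 and 2.2 and of Corollary 1

Step 1 decorrelates distant blocks. Step 2 proves Theorem 2.1, Step 3 proves Theorem 2.2, and Step 4 deduces Corollary 1.

**Step 1.** For kept or redrawn weights, extend the array to all pairs $(i,n)$, and let $\xi_i$ consist of $X_i$ and all its weights. The $\xi_i$ are i.i.d. Both $E_n$ and $\pi_n$ are symmetric functions of $\xi_1,\dots,\xi_n$.

Let $m_k=me^{k\tau}$ and $I_k=I(m_k,\tau)$. Let $B_k$ be a union over $n\in I_k$ of events that are symmetric functions of $\xi_1,\dots,\xi_n$, and put $p_k=\mathbb P(B_k)$. If $k<l$ and $A\subset B_k$ depends only on $(\xi_i)_{i<m_{k+1}}$, then
$$|\operatorname{Cov}(1_A,1_{B_l})|\le\sqrt2\,e^{-(l-k-1)\tau/2}\sqrt{p_kp_l}.\tag{4.15}$$
This is a simple form of the maximal correlation bound of Dembo, Kagan and Shepp [15]. To prove it, select among the first $\lceil m_l\rceil$ variables $\lfloor m_l/m_{k+1}\rfloor$ disjoint groups of equal size, the first being $(\xi_i)_{i<m_{k+1}}$. The conditional expectations of $1_{B_l}-p_l$ given each group are projections onto orthogonal subspaces. By symmetry they have the same norm. By Bessel's inequality, each has squared norm at most $p_l/\lfloor m_l/m_{k+1}\rfloor$. The Cauchy–Schwarz inequality gives (4.15).

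**Step 2.** Take $m_k=2^k$ and $B_k=\bigcup_{n\in I_k}E_n$. By (4.15),
$$\operatorname{Var}\sum_{k\le K}1_{B_k}\le C\sum_{k\le K}p_k .$$
By the Borel–Cantelli lemma and Chebyshev's inequality, $\mathbb P(B_k\text{ infinitely often})$ is $0$ or $1$ according as $\sum p_k$ converges or diverges.

Let $\bar a_n$ be the argument of $\psi$ in (2.1) or (2.2). For $n\in I_k$ we have
$$E_n(r_{2^k},b_{2^{k+1}})\subset E_n\subset E_n(r_{2^{k+1}},b_{2^k}),\qquad c\,\bar a_{2^{k+1}}\le\bar a_n\le C\,\bar a_{2^k}.$$
So the series in the theorem converges if and only if $\sum\psi(\bar a_{2^k})$ does. By Proposition 2 and (4.12), for large $k$,
$$c\min\big(1,\psi(\bar a_{2^{k+1}})\big)-Ck^{-2}\le p_k\le C\psi(\bar a_{2^k})+Ck^{-2}.$$
For levels above $a_0$ the upper bound is trivial, and the lower bound is obtained by increasing $b$ until the level lies in $[a_0/2,a_0]$. This proves (a) and (b).

Now suppose that (2.1) diverges, and fix $\varepsilon>0$. The same argument in the exact case shows that, almost surely, $\pi_n\le\varepsilon r_n/b_n$ for infinitely many $n$. For these $n$, (4.11) and Markov's inequality give $\mathbb P(E_n|\mathbf X)\ge1-\varepsilon$. Hence, for every weight array,
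$$\mathbb P(E_n\text{ infinitely often}\,|\,\mathbf X)\ge\limsup_n\mathbb P(E_n|\mathbf X)\ge1-\varepsilon .$$
This proves (c).

**Step 3.** By passing to subsequences, assume that $\sum_{m\le n\le m'}c_n\to\Lambda\in[0,\infty]$. The case $\Lambda=\infty$ follows from the finite cases by shortening the horizon, so let $\Lambda<\infty$.

Fix a small $\tau$ and cut $[m,m']$ into the blocks $I_k$. By (2.3) and Proposition 2, an incomplete last block contributes $o(1)$ both to the probability and to the sum. We discard it. Put
$$B_k=\bigcup_{n\in I_k}E_n,\qquad\lambda_k=\sum_{n\in I_k}c_n,\qquad e_k=(\log m_k)^{-2},$$
and note that $\sum_ke_k\to0$ as $m\to\infty$.

Bound $B_k$ from both sides by using the extreme values of $r_n$ and $b_n$ on $I_k$. By (2.3) and the homogeneity of $x(r,t)$, the resulting levels have a ratio close to $1$ when $\tau$ is small. The same is true of the constants $\kappa_r$, because two distinct integers with a ratio close to $1$ are large. Proposition 2 gives, for large $m$ and all $k$,
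$$|p_k-\lambda_k|\le\varepsilon(\tau)\lambda_k+e_k,\tag{4.16}$$
where $\varepsilon(\tau)\to0$ as $\tau\to0$. In particular $\sum p_k$ is bounded and $\sup p_k\to0$.

Fix an integer $k_0$ and let $0<l-k\le k_0$. Define $\tilde B_i\supset B_i$, for $k\le i\le l$, by using the largest $r_n$ and the smallest $b_n$ on $I_k\cup\dots\cup I_l$. By (2.3), this changes the levels by a bounded factor. We have
$$\mathbb P(B_k\cap B_l)\le\sum_{i=k}^l\mathbb P(\tilde B_i)-\mathbb P\Big(\bigcup_{i=k}^l\tilde B_i\Big).$$
Apply Proposition 2 with $\tau$ to each term of the sum, and with $(l-k+1)\tau$ to the union. The main terms cancel. Uniformly in $k$, there remains
$$\mathbb P(B_k\cap B_l)\le o(1)\lambda_k+(k_0+2)e_k .\tag{4.17}$$

Let $A_k=B_k\setminus\bigcup_{i<k}B_i$ and $Q_l=\mathbb P(\bigcap_{k<l}B_k^c)$. Then
$$Q_{l+1}=(1-p_l)Q_l+\sum_{k<l}\operatorname{Cov}(1_{A_k},1_{B_l}),$$
and therefore
$$\Big|\mathbb P\Big(\bigcap_kB_k^c\Big)-\prod_k(1-p_k)\Big|\le\sum_{k<l}|\operatorname{Cov}(1_{A_k},1_{B_l})| .$$
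A term with $l-k\le k_0$ is at most $\mathbb P(B_k\cap B_l)+p_kp_l$, and these terms sum to $o(1)$ by (4.17). By (4.15), the others sum to at most $C_\tau e^{-k_0\tau/2}\sum p_k$. Finally, $\prod(1-p_k)=\exp(-\sum p_k)+o(1)$.

Let $m\to\infty$, then $k_0\to\infty$, then $\tau\to0$, and use (4.16). The probability of no miss tends to $e^{-\Lambda}$, which proves Theorem 2.2.

**Step 4.** The three designs of Corollary 1 satisfy (2.3). Since $x(1,t)\sim t$ as $t\to\infty$, each has $a_n\sim1/(s_n\log s_n)$, and hence $\psi(a_n)\sim1/s_n$, uniformly in $n\ge m$. As $\sum_{n\ge m}1/(ns_n)\to\lambda$, Corollary 1 follows from Theorem 2.2 and Proposition 1. $\square$
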